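\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,enumitem,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\nb}{\bar{n}}
\newcommand{\ms}{m^{\star}}
\newcommand{\veps}{\varepsilon}
\newcommand{\T}{^{\intercal}}
\newcommand{\tqed}{\hfill$\triangleleft$}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Order Identification under a Hankel Margin:\\ How Many Sinusoids Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive scheme of Ghadieh and Broucke finds the order and parameters of a stable linear plant of order at most $\nb$ from a multisine with $\nb$ sinusoids. We determine how far this number can be lowered when only the order is sought. We consider plants with gain at most one, poles in a fixed compact subset of the open left half-plane with nonempty interior, and Hankel singular values at least $\delta$. For every $\delta$ below a constant, the least number of sinusoids is $\min\{\nb, \sqrt{\nb\log\nb}+\log(1/\delta)\}$, up to factors that depend only on the pole region. The lower bound holds for all frequencies and all procedures. The upper bound assumes a noise-free output and makes no claim of computational efficiency.
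\end{abstract}

\section{Introduction}

Ghadieh and Broucke \cite{GB} identify the order and the parameters of a stable plant in one run, by testing which components of an overparameterized observer are redundant. Given a bound $\nb$ on the order, they use an input that is sufficiently rich of order $2\nb$, that is, a multisine with at least $\nb$ sinusoids. They also need a threshold below an excitation level that vanishes at a pole-zero cancellation, so a fixed tuning presupposes that the plant is some distance from plants of lower order. A count of unknowns explains why the parameters call for $\nb$ sinusoids. The order, however, is a single integer. This paper asks how many sinusoids it requires once a distance from lower order is granted.

The order is normally computed as the rank of a Hankel matrix \cite{HK}, a Loewner matrix \cite{AA}, or an observer covariance \cite{GB0}. Such tests need an amount of data that grows at least linearly with the order. A lower bound on the Hankel singular values makes the rank decision robust \cite{HOK,ZJP}, but the matrix must still be as large as the order. The shortest experiment that identifies the whole plant is also of linear length \cite{CWR}. The closest precedent for a sublinear count comes from approximation theory. Borwein, Erd\'elyi, and K\'os \cite{BEK} consider polynomials of degree $n$ with coefficients bounded by one and constant term at least $\delta$. They show that the largest possible multiplicity of a zero at $1$ is of order $\min\{n,\sqrt{n(1+\log(1/\delta))}\}$; see \cite{BE} for related estimates on short arcs. In system terms, those results concern models with known poles, sampled near one frequency. We know of no earlier sublinear bound for plants with unknown poles.

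We assume a bound on the gain, a compact region for the poles, and a lower bound $\delta$ on the Hankel singular values. For a fixed small $\delta$, we prove that $\Theta(\sqrt{\nb\log\nb})$ sinusoids are necessary and sufficient to determine the order from a noise-free output, while the parameters still require $\nb-1$. The count stays the same down to $\delta=\exp(-\sqrt{\nb\log\nb})$, and it reaches the linear count of \cite{GB} only when $\delta$ is exponentially small in $\nb$. The upper bound treats the order as a winding number rather than a rank. The lower bound constructs, for arbitrary frequencies, two well-conditioned plants of different orders with the same steady-state output.

\section{Background}

We write $j=\sqrt{-1}$ and $\TT$ for the unit circle. For a function $g$ on $\TT$, $\|g\|$ is its supremum norm and $\|g'\|$ is that of its derivative with respect to the angle. The Hardy spaces of the unit disc are $\cH^2$ and $\cH^\infty$. The orthogonal projections of $L^2(\TT)$ onto $\cH^2$ and its complement are $\Pi_+$ and $\Pi_-$. If $p$ is a polynomial, $p^\#$ denotes the polynomial with conjugate coefficients.

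Let $G$ be a rational function that is bounded at infinity and has $n$ poles, all in $|z|<1$. Its Hankel operator $\Gamma_G f:=\Pi_-(Gf)$, $f\in\cH^2$, has rank $n$ and norm at most $\|G\|$. The nonzero singular values $\sigma_1(G)\ge\dots\ge\sigma_n(G)$ of $\Gamma_G$ are the \emph{Hankel singular values}. They do not change if a constant is added to $G$. Those of a stable transfer function $H(s)$ are obtained through any M\"obius map of the left half-plane onto the disc \cite{GLO}.

We use the \emph{two-constants theorem} \cite{RAN} in the following form. Let $f$ be holomorphic on a closed disc or rectangle, with $|f|\le M$ for some $M\ge1$. If $|f|\le\veps\le1$ on a boundary arc whose harmonic measure at $z$ is at least $\varpi$, then $|f(z)|\le M\veps^{\varpi}$.

\section{Problem Statement}

Fix a compact set $\Omega$ in the open left half-plane that is symmetric about the real axis and has nonempty interior. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Omega$ and may change from one occurrence to the next. Let $\nb\ge2$ and $0<\delta\le1$.

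\begin{assumption}\label{as:plant}
The plant $H(s)=\beta(s)/\alpha(s)$ is real and strictly proper, and it satisfies the following.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $\alpha$ is monic and coprime to $\beta$, and the order $n=\deg\alpha$ satisfies $1\le n\le\nb$.
\item The roots of $\alpha$ lie in $\Omega$.
\item $|H(j\omega)|\le1$ for all $\omega\in\RR$.
\item $\sigma_n(H)\ge\delta$. \tqed
\end{enumerate}
\end{assumption}
Such plants are called \emph{admissible}, and $\delta$ is the \emph{Hankel margin}. The input $u$ is a sum of $m\ge1$ sinusoids with nonzero amplitudes and distinct frequencies $\omega_1,\dots,\omega_m>0$. As in \cite{GB}, the initial condition of the plant is arbitrary.

\begin{definition}
The frequencies \emph{determine the order} if any two admissible plants that agree at $j\omega_1,\dots,j\omega_m$ have the same order. The least $m$ for which such frequencies exist is denoted $\ms(\nb,\delta)$. \tqed
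\end{definition}

This property is equivalent to identifiability of the order in finite time. If it fails, two plants of different orders, each started in steady state, produce the same output forever, and no procedure can separate them.

Conversely, suppose it holds. Let $w(t)\in\RR^{2m}$ list the signals $\sin\omega_kt$ and $\cos\omega_kt$. Up to an exponentially decaying term, the output is $y=\theta(H)\T w$, where $\theta(H)$ is in linear bijection with the samples $H(j\omega_k)$. Let $\cD_i$ be the set of $\theta(H)$ over admissible plants of order $i$. It is compact, because (A2) and (A3) bound the coefficients and (A4) prevents a cancellation in the limit. The sets $\cD_i$ are disjoint, hence a positive distance apart. Consider
\begin{equation}\label{eq:proc}
\dot{\hat\theta}=w\,(y-w\T\hat\theta)\,,\qquad \hat n(t)\in\arg\min_{i}\dist(\hat\theta(t),\cD_i)\,.
\end{equation}
Since $w$ is persistently exciting, $\hat\theta\to\theta(H)$ exponentially \cite{SB}. Thus $\hat n(t)=n$ after a finite time.

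\begin{problem}
Find $\ms(\nb,\delta)$ up to factors depending only on $\Omega$. \tqed
\end{problem}

\section{The Order as a Winding Number}

Fix an interior point $\lambda$ of $\Omega$ and put
\begin{equation}\label{eq:mob}
z=\frac{1-s/\lambda}{1+s/\bar\lambda}\,,\qquad \alpha_\circ(s):=(s-\lambda)(s-\bar\lambda)\,.
\end{equation}
This maps the left half-plane onto the unit disc, $\lambda$ to $0$, and $0$ to $1$. We write $G(z)=H(s)$. There are $0<\rho_0\le1/4$ and $\rho<1$ such that the image of $\Omega$ contains $\{|z|\le\rho_0\}$ and lies in $\{|z|\le\rho\}$. Set
\[
r_0:=(1-\rho)/20\,,\qquad \Lambda:=\log(4/\delta)\,.
\]
There are constants $0<c_0\le C_0$ such that every Blaschke product $B$ with $n$ zeros, all in $|z|\le\rho$, satisfies
\begin{equation}\label{eq:bl}
e^{-C_0nr}\le|B(z)|\le e^{-c_0nr}\,,\qquad |B'(z)/B(z)|\le Cn \qquad (|z|=1-r,\ 0\le r\le10r_0)\,.
\end{equation}
Indeed, on this annulus each factor $b_a=(z-a)/(1-\bar az)$ is bounded away from zero, has bounded derivative, and satisfies $1-|b_a|^2=(1-|a|^2)(1-|z|^2)/|1-\bar az|^2$.

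The first lemma relates the Hankel margin to the zeros of the plant. It follows from the standard theory of compressed multiplication operators \cite{SAR,FUH}, and we include the proof for completeness.

\begin{lemma}\label{lem:zeros}
Let $G$ be rational and bounded at infinity, with $n\ge1$ poles, all in $|z|\le\rho$. Let $B$ be the Blaschke product whose zeros are these poles, and let $\phi:=GB$.
\begin{enumerate}
\item[a)] If $\|G\|\le1$ and $\sigma_n(G)\ge\delta$, then $\delta/2\le|\phi(z)|\le1$ wherever $|B(z)|\le\delta/4$.
\item[b)] If $G$ has no zero in $|z|\le1$, then $\sigma_n(G)\ge\min_\TT|G|$.
\item[c)] If $G$ has no zero in $|z|<1$, then $\sigma_n(G)\ge\frac{r_0}{2}\min_{|z|=1-r_0}|GB^2|$. \tqed
\end{enumerate}
\end{lemma}

By (a) and \eqref{eq:bl}, an admissible plant of order $n\ge C\Lambda$ has no zeros in $|z|\le1-C\Lambda/n$. Its order is then minus its winding number on a circle slightly inside $\TT$. The next result shows that a difference of winding numbers is visible on every short arc of that circle. The reason is that the logarithmic derivative of $G$ is only of size $n$ on a fixed annulus, although $G$ itself is exponentially large there.

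\begin{lemma}\label{lem:arc}
Let $C_1:=4C_0/c_0^2$. Let $G_1,G_2$ be admissible with orders $n>n_2$, and suppose $C_1\Lambda/n\le r\le r_0$. On every arc $J$ of the circle $|z|=1-r$ with angle $0<\vartheta\le1$,
\[
\max_J|G_1-G_2|\ge(2n)^{-C/\vartheta}\,.
\]
\tqed
\end{lemma}

For the lower bound we must hide one turn of phase from all the samples.

\begin{definition}
A rational function $R$ is a \emph{winding interpolant} with bound $M$ for a finite set $Z\subset\TT$ if
\begin{enumerate}
\item[i)] $R=1$ on $Z$;
\item[ii)] $M^{-1}\le|R|\le M$ on $\TT$, and $R$ has winding number $-1$ on $\TT$;
\item[iii)] $R$ has no zero in $0<|z|\le1$, and its finite poles lie in $|z|\le\rho_0$. \tqed
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:pair}
Let $Z$ be the image of $\{\pm j\omega_1,\dots,\pm j\omega_m,\infty\}$ under \eqref{eq:mob}. If $Z$ has a winding interpolant with bound $M$ and degree at most $\nb/2-2$, then the frequencies do not determine the order for any $\delta\le1/(2M^4)$. \tqed
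\end{lemma}

\begin{theorem}\label{thm:wind}
There are $c,C,M,N_0$, depending only on $\rho_0$, such that for every integer $N\ge N_0$, every set of at most $c\sqrt{N\log N}$ points of $\TT$ has a winding interpolant with bound $M$ and degree at most $CN$. \tqed
\end{theorem}

Theorem~\ref{thm:wind} is the main construction. It is related to the problem of finding polynomials of small norm with prescribed zeros on $\TT$ \cite{TV}, where $\sqrt N$ zeros can be prescribed at bounded cost. Here the modulus must also be bounded below, and the factor $\sqrt{\log N}$ is gained by moving the poles within $|z|\le\rho_0$.

\section{Main Results}

\begin{theorem}\label{thm:main}
There are $\delta_0,c,C>0$, depending only on $\Omega$, such that the following hold under Assumption~\ref{as:plant}.
\begin{enumerate}
\item[a)] If $C\big(\sqrt{\nb\log\nb}+\log(1/\delta)\big)\le m\le\nb$, then any $m$ distinct frequencies in $(0,cm/\nb]$ determine the order.
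\item[b)] If $\delta\le\delta_0$ and $m\le c\min\big\{\nb,\sqrt{\nb\log\nb}+\log(1/\delta)\big\}$, then no $m$ frequencies determine the order.
\end{enumerate}
Consequently, uniformly in $\nb\ge2$ and $0<\delta\le\delta_0$,
\[
\ms(\nb,\delta)=\Theta\Big(\min\big\{\nb,\ \sqrt{\nb\log\nb}+\log(1/\delta)\big\}\Big)\,.
\]
\tqed
\end{theorem}

For example, of the $\nb$ harmonics $\omega_k=ck/\nb$ it suffices to keep the lowest $m$, with $m$ as in (a). The next result shows that the saving does not extend to the parameters. It is also lost if the frequencies are spread evenly over a fixed band, as they are in the simulation of \cite{GB}.

\begin{prop}\label{prop:limits}
Suppose Assumption~\ref{as:plant} holds with $\delta\le\delta_0$, where $\delta_0$ is a sufficiently small constant.
\begin{enumerate}
\item[a)] If the samples $H(j\omega_k)$ determine every admissible plant, then $m\ge\nb-1$.
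\item[b)] Fix $0<\omega_-<\omega_+$. If $m\ge2$ equally spaced frequencies from $\omega_-$ to $\omega_+$ determine the order, then $m\ge c\nb$, where $c$ depends on $\Omega$ and $\omega_\pm$. \tqed
\end{enumerate}
\end{prop}

Finally, we bound the accuracy with which the samples must be known.

\begin{theorem}\label{thm:noise}
There are $c,C>0$, depending only on $\Omega$, with the following property. Let $C\sqrt{\nb\log(\nb/\delta)}\le m\le\nb$ and
\[
\omega_k=\frac{cm}{\nb}\cos\frac{(2k-1)\pi}{4m}\,,\qquad k=1,\dots,m\,.
\]
Then any two admissible plants of different orders satisfy
\[
\max_k|H_1(j\omega_k)-H_2(j\omega_k)|\ge(\delta/\nb)^{C\nb/m}\,.
\]
\tqed
\end{theorem}

Sample errors below half this bound cannot make the order ambiguous. In particular, for fixed $\delta$ and large $\nb$, any fixed fraction of the $\nb$ sinusoids determines the order from samples of inverse polynomial accuracy.

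\begin{remark}
The redundancy test of \cite{GB} cannot attain these counts. Its regressor always contains the signals $s^iu/f(s)$, $0\le i<\nb$, for a Hurwitz polynomial $f$. If $2m\le\nb$, polynomial interpolation shows that these span every steady-state signal at the input frequencies. Every filtered output is then redundant, whatever the plant. \tqed
\end{remark}

\begin{remark}
The upper bounds concern the information in the output. We do not claim that the minimization in \eqref{eq:proc} can be done efficiently, or that the exponent in Theorem~\ref{thm:noise} is optimal. The constants have not been optimized, so the saving is asymptotic in $\nb$. Plants whose Hankel singular values decay geometrically up to index $\nb$ require $\log(1/\delta)$ of order $\nb$. For such $\delta$, Theorem~\ref{thm:main}(b) shows that the richness assumed in \cite{GB} is optimal up to a constant, even for the order alone. \tqed
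\end{remark}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:zeros}}

Let $\cK:=\cH^2\ominus B\cH^2$, which has dimension $n$, and let $\Pi_\cK$ be the projection onto $\cK$. For $\psi\in\cH^\infty$ define $A_\psi f:=\Pi_\cK(\psi f)$ on $\cK$. We have $\Gamma_Gf=\bar B\,\Pi_\cK(\phi f)$, which vanishes on $B\cH^2$. Hence $\sigma_n(G)$ is the least singular value of $A_\phi$. Also $A_\phi^*g=\Pi_+(\bar\phi g)$ for $g\in\cK$.

For (a), the upper bound follows from $\|\phi\|=\|G\|$. Let $k$ be the normalized reproducing kernel of $\cH^2$ at $z$, and let $g:=k-\overline{B(z)}Bk\in\cK$. Then $\|g\|_2\ge1-|B(z)|\ge3/4$. Since $\Pi_+(\bar\phi k)=\overline{\phi(z)}k$,
\[
3\delta/4\le\|A_\phi^*g\|_2\le|\phi(z)|+|B(z)|\le|\phi(z)|+\delta/4\,.
\]

If $\phi\psi-1\in B\cH^\infty$, then $A_\psi A_\phi=I$, so $\sigma_n(G)\ge1/\|\psi\|$. For (b) take $\psi=1/\phi$. For (c) take
\[
\psi(z):=\frac1{2\pi j}\oint_{|t|=1-r_0}\frac{B(t)-B(z)}{\phi(t)B(t)(t-z)}\,dt\,.
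\]
This function is holomorphic on the closed disc, and inside the contour it equals $1/\phi$ plus a holomorphic multiple of $B$. On $\TT$ it is bounded by $(2/r_0)\max_{|t|=1-r_0}|\phi B|^{-1}$.

\subsection{Proof of Lemma~\ref{lem:arc}}

Write $G_i=\phi_i/B_i$ as in Lemma~\ref{lem:zeros}. Since $c_0nr\ge4\Lambda$, Lemma~\ref{lem:zeros}(a) and \eqref{eq:bl} give
\[
|G_1|\ge2e^{c_0nr-\Lambda}\ge2e^{c_0nr/2}\quad\text{on }J\,.
\]
If $n_2\le c_0n/(2C_0)$, then $|G_2|\le e^{c_0nr/2}$ on $J$. Hence $|G_1-G_2|\ge1$ there, and we are done.

Otherwise $c_0n_2r/2\ge\Lambda$. By \eqref{eq:bl} and the maximum principle, $|B_1|,|B_2|\le\delta/4$ on the disc $|z|\le1-r/2$. On this disc $\log|\phi_i|$ is therefore harmonic and bounded in modulus by $\Lambda$. The gradient estimate for harmonic functions gives
\[
|\phi_i'/\phi_i|\le C\Lambda/r\le Cn\qquad(|z|\le1-r)\,.
\]
It follows that $R:=G_2/G_1=\phi_2B_1/(\phi_1B_2)$ is holomorphic and nonzero on the annulus $1-2r_0\le|z|\le1-r$. It satisfies $|R'/R|\le Cn$ there, and its winding number is $n-n_2\ge1$.

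Let $\veps:=\max_J|G_1-G_2|$, and assume $\veps\le1$. Then $|R-1|\le\veps/2$ on $J$. Let $z_J$ be the midpoint of $J$. On the rectangle $|\mathrm{Re}\,x|\le2\pi$, $0\le\mathrm{Im}\,x\le r_0$, define $L(x):=\log R(z_Je^{jx})$, with the principal value at $x=0$. Then $|L|\le Cn$ on the rectangle, and $|L|\le\veps$ on $[-\vartheta/2,\vartheta/2]$. This segment has harmonic measure at least $c\vartheta$ at the fixed points $x_\pm:=\pm\pi+jr_0/2$. By the two-constants theorem,
\[
2\pi\le2\pi(n-n_2)=|L(x_+)-L(x_-)|\le Cn\,\veps^{c\vartheta}\,,
\]
which proves the claim.

\subsection{Proof of Lemma~\ref{lem:pair}}

Let $R$ be the interpolant and let $l:=\lfloor\nb/2\rfloor-1>\deg R$. The functions $z^{-l}R$ and $z^{-l}$ agree on $Z$, are bounded at infinity, and have no zeros in $|z|\le1$. Their poles lie in $|z|\le\rho_0$. By the argument principle they have $l+1$ and $l$ poles, respectively.

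Denote these functions, in the variable $s$, by $V_1$ and $V_2$, and put $W_i(s):=V_i(s)\overline{V_i(\bar s)}$. The $W_i$ are real rational functions with poles in $\Omega$ and no zeros in the closed left half-plane. Their orders are $2l+2\le\nb$ and $2l$. They agree at $\pm j\omega_k$ and at $\infty$, and $M^{-2}\le|W_i|\le M^2$ on the imaginary axis. By Lemma~\ref{lem:zeros}(b), their Hankel singular values are at least $M^{-2}$. Hence the plants
\[
H_i:=\frac{W_i-W_i(\infty)}{2M^2}\,,\qquad i=1,2\,,
\]
are admissible for $\delta\le1/(2M^4)$, have different orders, and agree at every $j\omega_k$.

\subsection{Proof of Theorem~\ref{thm:wind}}

By adding points we may assume that the set is $\{\zeta_1,\dots,\zeta_K\}$ with $K=\lfloor c_1\sqrt{N\log N}\rfloor$. The constant $c_1\le1$ is chosen in Step~5, and $N$ is then taken large. Put $A:=K^2/N\le c_1^2\log N$. The constants in Steps 1--4 are absolute.

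Steps 1 and 2 build a product of notch filters that vanishes at the $\zeta_k$. Step 3 uses it to obtain a transcendental function with the required values, modulus, and winding number. Steps 4 and 5 make this function rational without changing its values at the $\zeta_k$.

We need a high-pass operator. For a positive integer $L$, let $T_L$ multiply the $l$-th Fourier coefficient by $0$ if $l\le L$, by $l/L-1$ if $L\le l\le2L$, and by $1$ if $l\ge2L$. Then
\begin{align}
\|T_Lg\|&\le C\|g'\|/L &&\text{if $g$ is smooth on $\TT$,}\label{eq:T1}\\
\|g-T_Lg\|&\le3\|g\| &&\text{if $g\in\cH^\infty$.}\label{eq:T2}
\end{align}
In \eqref{eq:T2}, $g-T_Lg$ is a de la Vall\'ee Poussin mean of $g$. For \eqref{eq:T1}, $T_Lg$ is the convolution of $g'$ with a kernel $\kappa$ whose coefficients vanish for $l\le L$, are $O(1/l)$, and have differences $O(1/l^2)$. Thus $\|\kappa\|_2\le CL^{-1/2}$ and $\|(1-z)\kappa\|_2\le CL^{-3/2}$. The Cauchy--Schwarz inequality on $|1-z|\le1/L$ and on its complement gives $\|\kappa\|_1\le C/L$.

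\medskip
\emph{Step 1: Notch widths.} We use the Calder\'on--Zygmund decomposition and the Marcinkiewicz integral; see \cite{STE}. For a half-open dyadic arc $I$ of $\TT$, let $|I|$ be its length and $K_I$ the number of points $\zeta_k$ in it. Consider the maximal dyadic arcs satisfying $|I|\le K_I/K$. They are disjoint and contain all the points. Since their parents violate the inequality,
\[
\frac{K_I}{2K}<|I|\le\frac{K_I}{K}\,,\qquad\sum_I|I|\le1\,.
\]
The concentric triples $3I$ cover a length of at most $3$, and the integral of $|I|^2/\dist(\zeta,I)^2$ over $\TT\setminus3I$ is at most $C|I|$. Hence some $\zeta_0\in\TT$ outside all the triples satisfies $\sum_I|I|^2/\dist(\zeta_0,I)^2\le C$. The theorem is invariant under rotations, so we take $\zeta_0=1$.

For $\zeta_k\in I$ define $\eta_k:=K_I/N$ and $\tau_k:=\eta_k/|1-\zeta_k|^2$. Since $|1-\zeta_k|\ge cK_I/K$, we have
\begin{equation}\label{eq:tau}
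|1-\zeta_k|\ge\frac cK\,,\qquad\frac{\eta_k}{|1-\zeta_k|}\le\frac{CK}{N}\,,\qquad
\tau:=\sum_k\tau_k\le\sum_I\frac{K_I^2}{N\dist(1,I)^2}\le CA\,.
\end{equation}
We also claim that
\begin{equation}\label{eq:bern}
\sum_k\frac{\eta_k}{\eta_k^2+|z-\zeta_k|^2}\le CN\qquad(z\in\TT)\,.
\end{equation}
An arc $I$ contributes at most $\min\{N,K_I^2/(N\dist(z,I)^2)\}$. The arcs at distance at least $K/N$ from $z$ contribute at most $N\sum K_I^2/K^2\le N$ in total. Only $C$ arcs are at distance less than $1/K$, because each has length at least $1/(2K)$. Of the remaining arcs, all but at most two lie in $\{|\zeta-z|<K/N\}$. Those that do satisfy $\sum K_I\le2K\sum|I|\le CA$, so they contribute at most $A\sum K_I^2\le CA^3\le CN$. This proves \eqref{eq:bern}.

\medskip
\emph{Step 2: The notch filters.} Let $\epsilon_k:=\eta_k/(1-\bar\zeta_k)$ and
\[
e_k(z):=\epsilon_k\frac{1-z}{z-\zeta_k}\,,\qquad Q_k:=\frac1{1+e_k}\,,\qquad Q:=\prod_{k=1}^KQ_k\,.
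\]
Then $Q(\zeta_k)=0$ and $Q(1)=1$. The identity
\[
\frac{2\tau_k}{e_k(z)}=\frac{1+z}{1-z}-\frac{1+\zeta_k}{1-\zeta_k}
\]
shows that $\mathrm{Re}\,e_k>0$ in the open disc. Hence $|Q_k|\le1$ on the closed disc. The pole of $Q_k$ is $1/\bar a_k$, where $a_k:=\zeta_k\big(1-\eta_k/(1-\bar\epsilon_k\zeta_k)\big)$. By \eqref{eq:tau}, $|\epsilon_k|\le CK/N\to0$, so $|a_k-(1-\eta_k)\zeta_k|\le\eta_k/2$ for large $N$. It follows that $0<1-|a_k|\le2\eta_k$ and that $|z-a_k|\ge c(\eta_k+|z-\zeta_k|)$ on $\TT$. Moreover, $|Q_k'|=\eta_k|1-\epsilon_k|^{-2}|z-1/\bar a_k|^{-2}\le C\eta_k/|z-a_k|^2$ on $\TT$.

Let $b$ be the Blaschke product with zeros $a_1,\dots,a_K$, so that $|b'|=\sum_k(1-|a_k|^2)/|z-a_k|^2$ on $\TT$. From \eqref{eq:bern} we obtain
\begin{equation}\label{eq:Q}
\|Q\|\le1\,,\qquad\|Q'\|\le CN\,,\qquad\|b'\|\le CN\,.
\end{equation}

Next we estimate $1/Q$ on the positive axis. For $t\ge0$ we have $|t-\zeta_k|\ge(1+t)|1-\zeta_k|/2$. In particular, by \eqref{eq:tau}, $Q$ has no zero or pole on $[0,\infty)$. Put $t=e^x$. Then
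\[
\partial_xe_k=\frac{\epsilon_k(\zeta_k-1)t}{(t-\zeta_k)^2}\,,\qquad
\partial_x^2e_k=-\frac{t+\zeta_k}{t-\zeta_k}\,\partial_xe_k\,,
\]
so $|\partial_xe_k|\le\tau_k$, $|e_k|\le\tau_k|x|$, and $|\partial_x^2e_k|\le CK\tau_k$. Thus $\prod_k(1+e_k)$ and its first two derivatives in $x$ are bounded by $e^{\tau|x|}$ times $1$, $\tau$, and $\tau^2+CK\tau$, respectively. Let $d:=\lfloor2\tau\rfloor+1$, which is at most $K$ for large $N$, and define
\[
W(z):=Q(z)\,\frac{z^d+z^{-d}}2\,,\qquad\nu(x):=\frac1{W(e^x)}=\frac{\prod_k(1+e_k(e^x))}{\cosh(dx)}\,.
\]
The preceding bounds give
\begin{equation}\label{eq:nu}
|\nu|\le Ce^{-d|x|/2}\,,\qquad|\nu'|\le Cd\,e^{-d|x|/2}\,,\qquad|\nu''|\le CdK\,e^{-d|x|/2}\,.
\end{equation}

\medskip
\emph{Step 3: One hidden turn of phase.} For $z\notin[0,\infty)$ let
\[
g(z):=\int_0^\infty\frac{dt}{W(t)(t-z)}\,,\qquad f:=Wg\,.
\]
For $z=e^{j\theta}$ with $0<\theta<2\pi$, the substitution $t=e^x$ gives
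\[
g=\int_\RR\frac{\nu(x)\,\mathrm{d}x}{1-e^{j\theta-x}}
=\frac12\int_\RR\nu(x)\Big(1+\frac{\sinh x+j\sin\theta}{\cosh x-\cos\theta}\Big)\mathrm{d}x\,.
\]
The function $|\sin\theta|/(\cosh x-\cos\theta)$ has integral at most $2\pi$. The function $\sinh x/(\cosh x-\cos\theta)$ is odd in $x$, and for $x>0$ it lies between $0$ and $\coth(x/2)\le1+2/x$. Therefore
\[
|g|\le\frac12\int_\RR|\nu|+\pi\sup|\nu|+\int_0^\infty|\nu(x)-\nu(-x)|\Big(\frac12+\frac1x\Big)\mathrm{d}x\le C\,,
\]
since $|\nu(x)-\nu(-x)|\le C\min\{xd,e^{-xd/2}\}$ by \eqref{eq:nu}. Integration by parts shows that $\partial_\theta g$ is the same integral with $j\nu'$ in place of $\nu$. The same estimate then gives $|\partial_\theta g|\le CK$. With \eqref{eq:Q}, we get $|f|\le C$ and $|\partial_\theta f|\le CN$ on $\TT\setminus\{1\}$.

By the Plemelj formula, the value of $f$ just above the positive axis exceeds the value just below by $2\pi j$. Hence $f+\log z$, with $0<\arg z<2\pi$, extends holomorphically to $0<|z|\le1$. Near the origin $1/W$ is holomorphic, so $g+W^{-1}\log z$ is holomorphic there. Thus $f+\log z$ has a pole of order at most $d$ at $0$, and
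\begin{equation}\label{eq:R0}
R_0:=e^f=z^{-1}\exp\big(p(1/z)+h(z)\big)\,,
\end{equation}
where $p$ is a polynomial of degree at most $d$ with $p(0)=0$, and $h$ is holomorphic on the closed disc. The coefficients of $p$ are Fourier coefficients of $f+\log z$, so they are bounded by $C$. On $\TT$ we have $C^{-1}\le|R_0|\le C$ and
\begin{equation}\label{eq:v}
R_0=1+Qv\,,\qquad v:=g\cos(d\theta)\,\frac{e^f-1}{f}\,,\qquad\|v\|\le C\,,\quad\|v'\|\le CN\,.
\end{equation}
The function $v$ is smooth at $z=1$ as well, because it equals $(R_0-1)/Q$ there.

\medskip
\emph{Step 4: Removing the poles of $Q$.} By \eqref{eq:T1} and \eqref{eq:Q}, there is an integer $L_0\le CN$ with $\|T_{L_0}b\|\le1/10$. The function $b_0:=b-T_{L_0}b$ is a polynomial of degree less than $2L_0$, and $|1-b\bar b_0|\le1/10$ on $\TT$. Define functions on $\TT$ by
\[
q_0:=z^{4L_0}\,,\qquad\tilde q_i:=q_i(1-b\bar b_0)\,,\qquad q_{i+1}:=T_{2L_0}\tilde q_i\,.
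\]
Inductively $q_i\in z^{2L_0}\cH^\infty$, so $q_i\bar b_0\in\cH^\infty$ and $\tilde q_i-q_i\in b\cH^\infty$. By \eqref{eq:T2}, $\|\tilde q_i-q_{i+1}\|\le0.3\|q_i\|$ and $\|q_{i+1}\|\le0.4\|q_i\|$. Therefore $Y:=\sum_{i\ge0}(\tilde q_i-q_{i+1})$ is a polynomial of degree less than $4L_0$, with $\|Y\|\le1/2$ and $z^{4L_0}-Y\in b\cH^\infty$.

By reflection, the polynomial $U(z):=1-z^{4L_0}Y^\#(1/z)$ vanishes at all the points $1/\bar a_k$, with multiplicity. It satisfies $\|U-1\|\le1/2$, and $\|U'\|\le CN$ by Bernstein's inequality. Hence $P:=QU$ is a polynomial of degree at most $CN$, with $\|P\|\le3/2$ and $P(\zeta_k)=0$. With $v_1:=v/U$, equation \eqref{eq:v} becomes
\begin{equation}\label{eq:v1}
R_0=1+Pv_1\,,\qquad\|v_1\|\le C\,,\qquad\|v_1'\|\le CN\,.
\end{equation}

\medskip
\emph{Step 5: Rational approximation with exact values.} Since $d\le Cc_1^2\log N+1$, we can fix $c_1$, depending on $\rho_0$, so that for large $N$
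\begin{equation}\label{eq:p}
|p(z)|\le Cd\,(2/\rho_0)^d\le\sqrt N\qquad(|z|\le2/\rho_0)\,.
\end{equation}
This is the step that limits $K$ to $\sqrt{N\log N}$. Define
\[
F(z):=z\exp\big(p^\#(z)-p(1/z)\big)\,,\qquad\phi_0:=FR_0=\exp(h+p^\#)\,.
\]
On $\TT$, $|F|=1$, $|F'|\le Cd^2$, and $F$ has winding number $1$. The function $\phi_0$ is holomorphic and nonzero on the closed disc, so $C^{-1}\le|\phi_0|\le C$ throughout it.

Let $E$ be the Taylor polynomial of degree $N$ of $e^{-p}$. By \eqref{eq:p} and Cauchy's estimates, $|Ee^p-1|\le e^{2\sqrt N}2^{-N}$ on $|z|\le1/\rho_0$. In particular, $E$ and $E^\#$ have no zeros there. Put
\[
\tilde F(z):=zE(1/z)/E^\#(z)\,.
\]
Then $|\tilde F-F|\le e^{-cN}$ on the annulus $1/2\le|z|\le2$. The $l$-th Laurent coefficient of $F$ is at most $4e^{2\sqrt N}4^{-l}$ for $l>0$, so also $|T_LF|\le e^{-cN}$ on this annulus when $L\ge N$.

Let $X$ be the polynomial of degree less than $K$ that interpolates $\Delta:=\tilde F-F+T_LF$ at the $\zeta_k$. With $\chi(z):=\prod_k(z-\zeta_k)$, Hermite's formula on the boundary of the annulus gives
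\[
X(z)=\frac1{2\pi j}\oint\Delta(t)\,\frac{\chi(t)-\chi(z)}{\chi(t)(t-z)}\,dt\,,\qquad\|X\|\le C4^Ke^{-cN}\to0\,.
\]
Using \eqref{eq:v1}, define on $\TT$
\begin{align*}
\phi&:=\phi_0-T_LF-P\,T_L(Fv_1)+X\\
&\phantom{:}=(F-T_LF)+P\big(Fv_1-T_L(Fv_1)\big)+X\,.
\end{align*}
The first line shows that $\phi$ has no negative Fourier coefficients. The second shows that it has none beyond $2L+\deg P$, and that $\phi(\zeta_k)=\tilde F(\zeta_k)$. So $\phi$ is a polynomial. By \eqref{eq:T1}, $\|\phi-\phi_0\|\le CN/L+o(1)$. Taking $L$ to be a sufficiently large constant multiple of $N$, we obtain $|\phi-\phi_0|\le|\phi_0|/2$ on the closed disc.

Finally, let
\[
R(z):=\frac{\phi(z)}{\tilde F(z)}=\frac{\phi(z)E^\#(z)}{zE(1/z)}\,.
\]
This function has degree at most $CN$ and equals $1$ at each $\zeta_k$. Its finite poles lie in $|z|<\rho_0$, and it has no zero in $0<|z|\le1$. On $\TT$ its modulus lies between two positive constants. Its winding number is $-1$, since those of $\phi$ and $\tilde F$ are $0$ and $1$.

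\subsection{Proof of Theorem~\ref{thm:main}}

Suppose $H_1,H_2$ are admissible, have orders $n>n_2$, and agree at the $m$ frequencies. The numerator of $H_1-H_2$ is nonzero, has degree less than $2n$, and vanishes at the $2m$ points $\pm j\omega_k$. Hence $m<n$. In particular $\ms\le\nb$, so the formula for $\ms$ follows from (a) and (b).

For (a), suppose that such a pair exists. Fix $0<\kappa\le r_0$ with $e^{10C_0\kappa}\le2$, and let $r:=\kappa m/n\le r_0$. The map \eqref{eq:mob} is Lipschitz on the imaginary axis. So if $c$ is small, the images of $\pm j\omega_k$ lie within $\kappa m/\nb\le r$ of $1$. We have $|G_i|\le1$ outside the unit disc and $|G_i|\le1/|B_i|$ inside it. By \eqref{eq:bl}, $D:=G_1-G_2$ is holomorphic and bounded by $2^{m+1}$ on the disc $|z-1|\le10r$.

Divide $D$ by the Blaschke factors of this disc at the $2m$ zeros. On $|z-1|\le2r$ each factor has modulus at most $30/98<1/3$. By the maximum principle,
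\[
|D(z)|\le2^{m+1}9^{-m}\le2^{-m}\qquad(|z-1|\le2r)\,.
\]
The hypothesis on $m$ gives $nr=\kappa m\ge C_1\Lambda$. We may thus apply Lemma~\ref{lem:arc} to the arc of angle $r$ centered at $1-r$, which yields $2^{-m}\ge(2n)^{-C/r}$. That is, $m^2\le Cn\log(2n)$. This contradicts the hypothesis when its constant is large enough.

For (b), we may assume that $\nb$ is large, since the claim is vacuous for bounded $\nb$ and small $c$. It suffices to treat the cases $m\le c\sqrt{\nb\log\nb}$ and $m\le c\min\{\nb,\log(1/\delta)\}$.

In the first case, apply Theorem~\ref{thm:wind} to the $2m+1$ points of Lemma~\ref{lem:pair}, with $N$ the integer part of a small constant multiple of $\nb$. The lemma then gives the claim for $\delta\le\delta_0:=1/(2M^4)$.

In the second case, consider
\[
H_i(s):=\frac1{\alpha_\circ(s)^i}\prod_{k=1}^m\frac{s^2+\omega_k^2}{(1+\omega_k^2)\,\alpha_\circ(s)}\,,\qquad i=1,2\,.
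\]
These plants have orders $2m+2$ and $2m+4\le\nb$. They vanish at every $j\omega_k$ and have no zeros in the open left half-plane. Uniformly in $\omega_k$, each factor is bounded above on the imaginary axis. Each is also bounded away from zero on the preimage of $|z|=1-r_0$, a compact subset of the open left half-plane. After $H_i$ is scaled to have gain one, Lemma~\ref{lem:zeros}(c) and \eqref{eq:bl} show that its Hankel singular values are at least $e^{-Cm}$. This is at least $\delta$ if $c$ is small, so both scaled plants are admissible.

\subsection{Proof of Proposition~\ref{prop:limits}}

For (a), let $n$ be the even number in $\{\nb-1,\nb\}$, and let $H=\frac13\big((\alpha_\circ(-s)/\alpha_\circ(s))^{n/2}-1\big)$. Its poles are interior to $\Omega$, its gain is at most $2/3$, and $\sigma_n(H)\ge1/3$ by Lemma~\ref{lem:zeros}(b). So for $\delta<1/3$ the admissible plants contain an open set of coefficient vectors in $\RR^{2n}$. By invariance of domain, a continuous injection of this set into $\RR^{2m}$ requires $m\ge n$.

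For (b), the points $\zeta_k=e^{j\theta_k}$, $|\theta_k|\le\pi$, of the set $Z$ in Lemma~\ref{lem:pair} are at least $c/m$ apart. The polynomial $S(z):=N^{-2}(1+z+\dots+z^{N-1})^2$ satisfies $S(1)=1$ and $|S|\le\min\{1,4N^{-2}|z-1|^{-2}\}$ on $\TT$. If $N$ is a large constant multiple of $m$, then
\[
\sum_{l\ne k}|S(\zeta_k/\zeta_l)|\le\tfrac12\quad\text{for all }k\,,\qquad\sum_l|S(z/\zeta_l)|\le3\quad\text{on }\TT\,.
\]
By diagonal dominance, any data on $Z$ of modulus at most $\pi/40$ are interpolated by a linear combination $X$ of the $S(z/\zeta_l)$ with $\|X\|\le6\pi/40<1/2$. Choose the data $X(\zeta_k)=e^{j\theta_k/40}-1$. Then $(1+X)^{40}/z$ is a winding interpolant with bound $2^{40}$ and degree at most $80N$. By Lemma~\ref{lem:pair}, for small $\delta_0$ the frequencies can determine the order only if $80N>\nb/2-2$.

\subsection{Proof of Theorem~\ref{thm:noise}}

Let the orders be $n>n_2$, let $\ell:=cm/\nb$, and let $\veps:=\max_{|\omega|\le\ell}|H_1(j\omega)-H_2(j\omega)|$.

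\emph{Step 1: Separation on the band.} We show that
\begin{equation}\label{eq:band}
\veps\ge(\delta/\nb)^{C/\ell}\,.
\end{equation}
We may assume $\veps\le1$. The image of the band contains an arc $I\subset\TT$ centered at $1$, whose length $\ell'\le1$ is a constant multiple of $\ell$. Let $\varpi(z)$ be its harmonic measure in the disc. Put $D:=G_1-G_2$ and $r:=\min\{r_0,C_1\Lambda/n\}$. The function $DB_1B_2$ is holomorphic and bounded by $2$ on the disc. The two-constants theorem and \eqref{eq:bl} give
\begin{equation}\label{eq:in}
|D(z)|\le e^{C\Lambda}\veps^{\varpi(z)}\qquad(|z|=1-r)\,.
\end{equation}

Suppose $r=r_0$. Then $\varpi\ge c\ell$ on the whole circle $|z|=1-r$. Since $\Gamma_{G_2}$ has rank less than $n$, we have $\delta\le\|\Gamma_{G_1}-\Gamma_{G_2}\|\le\|D\|$. The maximum principle outside that circle gives $\delta\le e^{C\Lambda}\veps^{c\ell}$, and \eqref{eq:band} follows.

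Suppose $r<r_0$. Let $J$ be the arc of $|z|=1-r$ centered at $1-r$ with angle $\vartheta:=\max\{\ell',r\}$. The Poisson kernel gives $\varpi\ge c\ell/\vartheta$ on $J$. By Lemma~\ref{lem:arc} and \eqref{eq:in}, $(2n)^{-C/\vartheta}\le e^{C\Lambda}\veps^{c\ell/\vartheta}$. Raising this to the power $\vartheta\le1$ yields \eqref{eq:band}.

\emph{Step 2: Separation at the samples.} If the constant in $\ell$ is small, then by \eqref{eq:bl} $H_1-H_2$ is holomorphic and bounded by $2^{m+1}$ on $|s|\le10\ell$. Its Taylor polynomial of degree $2m-1$ therefore approximates it within $2^{-m}$ on $|s|\le\ell$. The points $\pm\omega_k$ are the $2m$ Chebyshev nodes of $[-\ell,\ell]$, whose Lebesgue constant is at most $1+\frac2\pi\log(2m)\le2m$. Writing $\eta$ for the largest difference at the samples, we obtain
\[
\veps\le2m\eta+3m2^{-m}\,.
\]
If the constant in the hypothesis on $m$ is large, the right side of \eqref{eq:band} is at least $e^{-m/4}$, and $3m2^{-m}\le\frac12e^{-m/4}$. Hence $\eta\ge\veps/(4m)\ge(\delta/\nb)^{C\nb/m}$.

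\end{document}
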